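# Boosting decision stumps in time almost linear in the inverse edge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total time needed to turn decision stumps into a strong classifier. Suppose that under every weighting of $n$ examples with $d$ real features, some stump has edge at least a known $\gamma$. We give a randomized algorithm that reaches zero training error in $(nd+d^{3/2}/\gamma)^{1+o(1)}$ real arithmetic operations. The standard bound for AdaBoost is $O(nd\log n/\gamma^2)$. If a vote of stumps has margin $\gamma$ on the data distribution, the algorithm reaches test error $\varepsilon$ in time $(d^{3/2}/(\gamma\varepsilon))^{1+o(1)}$. Its output is a vote of polylogarithmically many normalized stump ensembles, rather than a plain vote of stumps. For $128\le d\le\gamma^{-2}$ and $\gamma,\varepsilon\le1/320$, this time is optimal up to the $o(1)$: every learner must read $\Omega(d^{3/2}/(\gamma\varepsilon))$ feature values in the worst case, however it selects features and examples.

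## 1. Introduction

The cost of running AdaBoost (Freund & Schapire, 1997) on decision stumps is a product of three factors: $n$ examples, $d$ features, and about $\gamma^{-2}\log n$ iterations when the edge is $\gamma$. Filtering (Bradley & Schapire, 2008) reduces the first factor, and random feature selection (Escudero et al., 2000) reduces the second. Busa-Fekete & Kégl (2010) let an adversarial bandit select among subsets of base classifiers, and prove convergence when one subset is a weak learner by itself.

Their wider goal, following Bottou & Bousquet (2008), is to minimize the total time to zero training error (their Remark 2) or to an acceptable test error (their Section 4.2). They leave open how small this time can be.

Part of the difficulty is that stumps need few examples. For fixed $d$, the sample size grows only about linearly in $1/\gamma$. This is captured by the $\gamma$-VC dimension of Alon et al. (2021); see da Cunha et al. (2026). Known running times grow much faster. Ignoring logarithms:

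- Online multiplicative updates (Littlestone, 1988; Maass & Warmuth, 1998) take time $d/(\gamma^2\varepsilon)$.
- Sampling methods for games (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012), acceleration (Nemirovski, 2004) and variance reduction (Carmon et al., 2019) give bounds at least quadratic in $1/\gamma$ on a sample of this size.
- Karmarkar et al. (2026) solve matrix games with $\gamma^{-2/3}$ matrix-vector products. This would give $\gamma^{-5/3}$ even if all other work were free.

To our knowledge, no earlier bound for general $d$ is almost linear in $1/\gamma$.

In this paper we obtain such a bound under the ordinary weak learning assumption. For $n\ge\sqrt d/\gamma$, training takes almost the same time as reading the data. We also show that, when $d\le\gamma^{-2}$, no learner can get by with reading much less.

The algorithm is recursive. A problem with coefficient budget $\beta$ reduces to about $r$ problems with budget $\beta/r$, and each of these needs only about $1/r$ as many examples. Every level of the recursion therefore costs about the same. The sampling step requires a two-sided loss, which penalizes large correct margins. We overcome this by showing that a failed fit identifies examples with large margins, which can then be scaled down.

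Section 2 fixes the setting. Section 3 gives the algorithm and the weak-to-strong-learning theorems. Section 4 proves the lower bound.

## 2. Stump ensembles

The training examples are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. The stump $\varphi_{j,b}(x)$ is $+1$ if $x^{(j)}\ge b$ and $-1$ otherwise, where $b=\pm\infty$ is allowed. A *stump ensemble* is a finite sum $\sum\alpha_{j,b}\varphi_{j,b}$, and its *norm* is $\sum|\alpha_{j,b}|$.

A sample or distribution has *margin* $\gamma$ if some ensemble $g$ of norm at most 1 satisfies $yg(x)\ge\gamma$ almost surely. For a sample, the minimax theorem makes this equivalent to the weak learning assumption: under every weighting, some stump or negated stump has edge at least $\gamma$.

Arithmetic, $\exp$, $\ln$ and random numbers have unit cost. Let $Z=nd/\gamma$, increased to a large constant if necessary, and put
$$L=\ln Z,\qquad r=2^{\lceil L^{2/3}\rceil}.$$
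We write $Z^{o(1)}$ for $\exp(O(L^{2/3}))$. "With high probability" means with probability $1-Z^{-c}$, for any constant $c$ fixed in advance.

### 2.1. A sparse dictionary

Sort the distinct training values of each feature and form the dyadic intervals of their ranks. Let $\psi(x)\in[-1,1]^N$ list the indicators of the corresponding real intervals, together with their negations. Then $N=O(nd)$, and each $\psi(x_i)$ has at most $k=O(dL)$ nonzero entries.

Each coordinate of $\psi$ is a stump ensemble of norm at most 1. Conversely, on the sample, each stump is a sum of $O(L)$ coordinates. Let $\mathcal S$ be the probability simplex in $\mathbb R^N$. Margin $\gamma$ thus gives a $z^*\in\mathcal S$ with
$$y_i\,\psi(x_i)\cdot z^*\ge\rho\quad\text{for all }i,\qquad\rho=\Theta(\gamma/L).\tag{1}$$

### 2.2. A covering bound

The next lemma serves both the sampling step and the test error bound. Its proof adapts the mistake-counting argument of Zhang (2002).

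**Lemma 1.** *Let $B,K\ge1$, and let $P$ be an $n\times M$ matrix whose rows have Euclidean norm at most $\theta/B$. Then*
$$\Big\{Pv:\ \sum_l\min(v_l^2,|v_l|)\le K\Big\}$$
*is covered by $\exp(O((K/B)\ln(2nMK)))$ sup-norm balls of radius $\theta$. If $2K<B$, the ball around $0$ suffices.*

*Proof.* At most $K/B$ coordinates of $v$ exceed $B$ in absolute value, and none exceeds $K$. Form $v'$ by rounding these coordinates to integers and setting the others to zero. Then $\|v-v'\|_2^2\le BK+K/B\le2BK$.

While some row has $|P_i(v-v')|>\theta$, add $\pm(B^2/\theta)P_i^\top$ to $v'$, using the sign of $P_i(v-v')$. Each step lowers $\|v-v'\|_2^2$ by at least $B^2$, so there are at most $2K/B$ steps.

The final $v'$ is determined by the list of rounded coordinates and the list of signed rows. Counting these lists gives the bound. Both are empty if $2K<B$. □

## 3. Reducing the running time by recursive sampling

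Section 3.1 defines a convex program. Section 3.2 reduces its number of examples, and Section 3.3 solves it recursively. Section 3.4 uses the solver for boosting.

### 3.1. The convex program

Let $H(t)=t\operatorname{asinh}t-\sqrt{1+t^2}$ be the hyperbolic entropy (Ghai et al., 2020). Then $H'=\operatorname{asinh}$ and $H''(t)=(1+t^2)^{-1/2}$. A *program* asks us to minimize $\Phi=f+R$ over $\mathcal S$, where
$$f(z)=\sum_{i=1}^nc_iH(\beta a_i\cdot z+b_i),\qquad R(z)=\xi\cdot z+\sum_lz_l\ln z_l.\tag{2}$$
Each row $a_i\in[-1,1]^N$ has at most $k$ nonzero entries. The weights $c_i$ are positive and sum to at most $C$, where $C\ge1$. The vectors $b$ and $\xi$ are arbitrary. Throughout, $n,N,C,\beta\le Z^{O(1)}$.

Let $z^\circ$ be the minimizer, and define
$$\kappa=1+C\beta^2,\qquad\operatorname{dist}(z,z')=\|\ln z-\ln z'\|_\infty.$$
Let $\Gamma(z)\in\mathcal S$ be proportional to $\exp(-\xi-\nabla f(z))$, so that $\Gamma(z^\circ)=z^\circ$.

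The gradient of $f$ is $C\beta^2$-Lipschitz from $\ell_1$ to $\ell_\infty$. Also, $\Phi(z)-\Phi(z^\circ)$ equals $\mathrm{KL}(z\|z^\circ)$ plus the Bregman divergence of $f$. With Pinsker's inequality, these facts give
$$\operatorname{dist}(\Gamma(z),z^\circ)\le2C\beta^2\|z-z^\circ\|_1\le4C\beta^2\operatorname{dist}(z,z^\circ),\tag{3}$$
$$\tfrac12\|z-z^\circ\|_1^2\le\mathrm{KL}(z\|z^\circ)\le\Phi(z)-\Phi(z^\circ)\le\kappa\operatorname{dist}(z,z^\circ).\tag{4}$$

Fix a positive $z\in\mathcal S$, and consider steps $\Delta$ with $z+\Delta\in\mathcal S$. Put
$$t_i=\beta a_i\cdot z+b_i,\qquad m_i=1+|t_i|,\qquad e_i=\beta a_i\cdot\Delta,$$
$$D_i(e)=H(t_i+e)-H(t_i)-H'(t_i)e,\qquad\chi(m,e)=\frac{e^2}{m+|e|}.$$
We measure the size of a step by
$$Q(\Delta)=\sum_ic_i\chi(m_i,e_i)+\sum_l\chi(z_l,\Delta_l).$$

Along the step, $H''\ge1/(m_i+|e_i|)$ in term $i$, and $(x\ln x)''\ge1/(z_l+|\Delta_l|)$ in coordinate $l$. Hence
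$$\Phi(z+\Delta/2)\le\tfrac12\Phi(z)+\tfrac12\Phi(z+\Delta)-Q(\Delta)/8.\tag{5}$$

For $|e|\le2\beta$ we also have
$$|D_i'(e)|\le O(L)\,\frac{|e|}{m_i+|e|}.\tag{6}$$
Indeed, if $|e|\le m_i/2$, then $H''=O(1/m_i)$ between $t_i$ and $t_i+e$. Otherwise both points lie in $[-6\beta,6\beta]$, where $|H'|=O(L)$.

### 3.2. Sampling the examples

For a matrix $X$ and $\lambda\ge1$, put $M_\lambda=X^\top X+\lambda I$. The *$\lambda$-score* of row $i$ is its ridge leverage score $X_iM_\lambda^{-1}X_i^\top$. Writing $X_{\cdot l}$ for column $l$, the scores sum to
$$\sum_lX_{\cdot l}^\top(XX^\top+\lambda I)^{-1}X_{\cdot l}\ \le\ \mu(\lambda):=\sum_l\min\big(1,\|X_{\cdot l}\|_2^2/\lambda\big).$$

We use three standard facts. Matrices are compared in the positive semidefinite order.

1. Keep rows independently, with probabilities equal to a large multiple of $L$ times upper bounds on their scores, capped at 1. Divide each kept row by the square root of its probability. With high probability, $M_\lambda$ is preserved within a factor of 2 (Tropp, 2012).
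2. Given a symmetric positive definite preconditioner for $A$ with known spectral bounds of ratio $u$, $O(\sqrt u)$ Chebyshev iterations define a symmetric linear operator within a factor of 2 of $A^{-1}$ (Spielman & Teng, 2014).
3. A random projection to $O(L)$ dimensions preserves $Z^{O(1)}$ given Euclidean norms within a factor of 2, with high probability (the Johnson–Lindenstrauss lemma).

The next lemma combines them as in Spielman & Srivastava (2011) and Kapralov et al. (2014). Dereziński & Sidford (2025) use a related recursion for dense linear systems.

**Lemma 2.** *Let $X$ have $N$ columns and at most $n$ rows, each with at most $k$ nonzero entries. Suppose that $\mu(\lambda)\le n/\sqrt\lambda$ for all $\lambda\ge1$. With high probability, all 1-scores can be computed within a constant factor in time $(nk+N)Z^{o(1)}$.*

*Proof.* For decreasing powers of two $\lambda$, we construct a row sample whose regularized Gram matrix $\widetilde M_\lambda$ is within a factor of 2 of $M_\lambda$. It has at most $n_\lambda=O(Ln/\sqrt\lambda)$ rows. For $\lambda>n^2$ the empty sample works, since $\mu(\lambda)<1$ implies $\|X\|_F^2<\lambda$.

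Suppose that the samples for $\lambda$ and all larger values exist. We approximately invert any principal submatrix of $\widetilde M_\lambda$ as follows. On columns untouched by the sample, divide by $\lambda$. On the remaining at most $kn_\lambda$ columns, use Fact 2. The preconditioner is the recursively computed inverse of the corresponding submatrix of $\widetilde M_{r^2\lambda}$, so the ratio is $O(r^2)$.

Apart from reading its input, this operator costs
$$\mathrm{cost}(\lambda)\le O(r)\big(kn_\lambda+\mathrm{cost}(r^2\lambda)\big).$$
The row bound falls by a factor $r$ at each of $O(L^{1/3})$ levels. The cost is therefore $nkZ^{o(1)}$.

On the full set of columns we obtain a symmetric operator $W$ within a constant factor of $M_\lambda^{-1}$. Let $Y$ stack $X$ above $\sqrt\lambda I$. Then $\|YWX_i^\top\|_2^2$ is within a constant factor of the $\lambda$-score. Fact 3 estimates all these norms using $O(L)$ applications of $W$. They also approximate the $\lambda/2$-scores, so Fact 1 gives the next sample. We reach $\lambda=1$ after $O(L)$ steps. □

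We now use scores at several scales to remove examples. Random halving goes back to Talagrand (1990), and multiscale scores for general losses are due to Jambulapati et al. (2024). Their sample size is proportional to the number of variables. Ours is proportional to $\beta$, which is what the recursion needs.

**Lemma 3.** *Fix a program, a positive $z\in\mathcal S$ and $\delta\in(0,1)$. Put $\ell=L+\ln(1/\delta)$ and $E=(1+C\beta)\sqrt k$. In time $(nk+N)\ell^{O(1)}Z^{o(1)}$ we can find, with high probability, weights $\tilde c_i\ge0$ that sum to at most $2C$, of which at most $E\ell^{O(1)}$ are nonzero, and such that*
$$\Big|\sum_i(\tilde c_i-c_i)D_i(e_i)\Big|\le\frac{Q(\Delta)+\delta}{8}\qquad\text{whenever }z+\Delta\in\mathcal S.\tag{7}$$

*Proof.* Let $\eta$ be a small constant times $L^{-2}$, and let $\theta$ be a small constant times $\eta/\ell$. We describe one round. In it, $n$, $c_i$ and $Q$ refer to the current weights, whose sum is at most $2C$. We perform a round only while $n\ge E\ell^{c_0}$, for a large constant $c_0$.

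*Choosing the rows.* Let $I_0=\{i:c_i\le4C/n\}$, so that $|I_0|\ge n/2$. For $s>0$, define positive thresholds by
$$c_i\chi(m_i,\tau_i(s))=s,\qquad\chi(z_l,\tau'_l(s))=s.$$
These equations imply $\tau_i(s)^2\ge\max(s/c_i,\,s^2/c_i^2)$ and $\tau_l'(s)^2\le2sz_l+s^2$. Define a matrix with rows in $I_0$ by
$$X^s_{il}=\beta a_{il}\,\tau_l'(s)/\tau_i(s),\qquad\text{so that}\qquad(X^s_{il})^2\le\beta^2a_{il}^2(2c_iz_l+c_i^2).$$
Using $\min(1,u+v)\le\sqrt u+v$ and Cauchy–Schwarz, this matrix satisfies
$$\mu(\lambda)\le\frac{\beta}{\sqrt\lambda}\sum_l\Big(2z_l\sum_ic_ia_{il}^2\Big)^{1/2}+\frac{\beta^2k}{\lambda}\sum_{i\in I_0}c_i^2\le\frac{2\beta\sqrt{kC}}{\sqrt\lambda}+\frac{8\beta^2kC^2}{n\lambda}=O\Big(\frac E{\sqrt\lambda}\Big).$$

We always have $Q\le4C\beta+2$. Apply Lemma 2 to $X^s$ for the $O(\ell)$ powers of two $s$ between $\theta\delta/(2n)$ and $8C\beta+4$. Let $I$ be the half of $I_0$ with the smallest sums of estimated 1-scores. Every row in $I$ has score $O(E\ell/n)$ at every scale.

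Let $B$ be a large constant times $\ell/\theta^2$. For large $c_0$, these scores are at most $(\theta/B)^2$. Draw independent uniform signs $\sigma_i$, and replace $c_i$ by $(1+\sigma_i)c_i$ for $i\in I$.

*The error of one round.* Fix functions with $F_i(0)=0$ and $|F_i'(e)|\le|e|/(m_i+|e|)$ for $|e|\le2\beta$. We claim that, with high probability,
$$\Big|\sum_{i\in I}\sigma_ic_iF_i(e_i)\Big|\le\eta\,(Q(\Delta)+\delta)\qquad\text{for all }\Delta.\tag{8}$$
It suffices to prove the bound $\eta q/2$ on $\{Q\le q\}$ for each of the $O(\ell)$ powers of two $q\in[\delta,8C\beta+4]$.

Let $[e]_s$ denote $e$ clipped to $[-\tau_i(s),\tau_i(s)]$. Let $s_0$ be the largest power of two not exceeding $\theta q/n$. Since $[e_i]_q=e_i$,
$$c_iF_i(e_i)=c_iF_i([e_i]_{s_0})+\sum_{s=s_0,2s_0,\dots,q/2}c_i\big(F_i([e_i]_{2s})-F_i([e_i]_s)\big).$$
We have $|F_i'|\le|\partial_e\chi(m_i,\cdot)|$, so the first terms contribute at most $ns_0\le\theta q$ in total.

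Now fix $s$, and put $K=q/s$ and $v_i=e_i/\tau_i(s)$. The term of example $i$ at this scale is bounded by $s$ and is $2s$-Lipschitz in $v_i$. It vanishes unless $|v_i|>1$, which holds for at most $K$ examples.

Extend $(v_i)_{i\in I_0}$ by the coordinates $\Delta_l/\tau_l'(s)$ to a vector $v$. The inequality $\chi(m,u\tau)\ge\min(u^2,|u|)\chi(m,\tau)$ gives $\sum_j\min(v_j^2,|v_j|)\le K$. Moreover, $v$ lies in the column space of $X^s$ stacked above the identity. The orthogonal projection onto this space fixes $v$, and the squared norms of its rows in $I$ are the 1-scores. We apply Lemma 1 to these rows.

If $2K<B$, then $|v_i|\le\theta$ on $I$, and the whole scale vanishes. Otherwise, the vectors $(v_i)_{i\in I}$ are covered by $\exp(O(K\ell/B))$ balls of radius $\theta$. Choose one representative step $\Delta$ from each nonempty ball.

Passing from a step to its representative changes at most $2K$ terms, each by at most $4s\theta$. This costs $8\theta q$. For a representative, the squares of the terms sum to at most $qs$. Since $K/B\ge1/2$, Hoeffding's inequality and a union bound show that all the representative signed sums are at most
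$$O\big(\sqrt{qsK\ell/B}\big)=O\big(q\sqrt{\ell/B}\big)\le\theta q,$$
except with probability $e^{-c\ell}$. Summing over $s$ gives $O(\ell\theta q)\le\eta q/2$. A union bound over $q$ and $s$ proves (8).

*Repeating.* By Hoeffding's inequality, with high probability a round deletes at least $n/10$ rows and changes the total weight by at most $\eta C$. So there are $O(L)$ rounds, and the total weight stays below $2C$.

Apply (8) to $F_i=\chi(m_i,\cdot)/2$. It shows that $Q+\delta$ grows by a factor of at most $1+2\eta$ per round, and so at most doubles overall. Then apply (8) to $D_i/O(L)$, as (6) permits. The accumulated error is $O(L^2\eta)(Q+\delta)$, which gives (7). □

### 3.3. Solving the program

The solver alternates iterative refinement (Adil et al., 2019) with the contracting proximal step of Doikov & Nesterov (2020).

**Proposition 4.** *Given a program and $\delta\ge Z^{-O(1)}$, we can find $z$ with $\operatorname{dist}(z,z^\circ)\le\delta$, with high probability, in time $(nk+N+C\beta k^{3/2})Z^{o(1)}$.*

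*Proof.* Among the columns untouched by every row, $z_l^\circ$ is proportional to $e^{-\xi_l}$. Merge them into one column with linear coefficient $-\ln\sum e^{-\xi_l}$, and undo this at the end. This preserves $\operatorname{dist}$ and ensures $N\le nk+1$.

Start from $\Gamma$ applied to the uniform vector. By (3) and (4), this point has distance at most $4\kappa$ from $z^\circ$ and objective gap at most $4\kappa^2$. If $C\beta^2\le1/8$, each further application of $\Gamma$ halves the distance, and we are done. Otherwise put $\delta'=\delta^2/(40\kappa^2)$.

*Refinement.* At the current point $z$, apply Lemma 3 with accuracy $\delta'$. Let $\tilde f$ use the weights $\tilde c_i$, and let $\widetilde R$ use the linear term $\xi+\nabla f(z)-\nabla\tilde f(z)$. Put $\widetilde\Phi=\tilde f+\widetilde R$ and
$$A(\Delta)=\Phi(z+\Delta)-\Phi(z),\qquad\tilde A(\Delta)=\widetilde\Phi(z+\Delta)-\widetilde\Phi(z).$$
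By (7), $|A-\tilde A|\le(Q+\delta')/8$.

Find $\tilde\Delta$ minimizing $\tilde A$ within $\delta'$, as described below. With $\Delta^\circ=z^\circ-z$, two applications of (5) give
$$\tilde A(\tilde\Delta)\le\tilde A(\Delta^\circ/2)+\delta'\le\tfrac12A(\Delta^\circ)+\tfrac98\delta',$$
$$A(\tilde\Delta/2)\le\tfrac12\tilde A(\tilde\Delta)+\tfrac1{16}\delta'\le\tfrac14A(\Delta^\circ)+\delta'.$$
Thus moving to $z+\tilde\Delta/2$ leaves at most $3/4$ of the gap, plus $\delta'$. After $O(\ln(\kappa/\delta'))$ refinements, the gap is at most $5\delta'$. By (3) and (4), one application of $\Gamma$ then gives distance at most $\delta$.

*Contraction.* To minimize $\widetilde\Phi$, let $x_0=u_0$ be its starting point as above, and put $\alpha=1/r$. Define
$$\Psi_t(u)=\tilde f((1-\alpha)x_t+\alpha u)+\alpha\widetilde R(u)+(1-\alpha)\mathrm{KL}(u\|u_t).$$
The entropy has total coefficient one. So $\Psi_t$ is a program on the sampled rows, with parameters $\beta/r$ and $2C$. Solve it recursively to distance $\delta''=\delta'/(6r\kappa)$. Call the result $u_{t+1}$, and set $x_{t+1}=(1-\alpha)x_t+\alpha u_{t+1}$.

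Let $u^\circ$ minimize $\widetilde\Phi$. Applying (4) to $\Psi_t$, and allowing for the error $\delta''$, gives
$$\Psi_t(u_{t+1})+\mathrm{KL}(u^\circ\|u_{t+1})\le\Psi_t(u^\circ)+3\kappa\delta''.$$
Add $(1-\alpha)\widetilde R(x_t)$ to both sides. Use convexity of $\widetilde R$ on the left and of $\tilde f$ on the right. The potential $\mathcal E_t=\widetilde\Phi(x_t)-\widetilde\Phi(u^\circ)+\mathrm{KL}(u^\circ\|u_t)$ then satisfies
$$\mathcal E_{t+1}\le(1-1/r)\,\mathcal E_t+3\kappa\delta''.$$
Hence $O(r\ln(\kappa/\delta'))$ steps bring the gap below $\delta'$.

*Cost.* At depth $j$ the parameters are $2^jC$ and $\beta/r^j$, so the recursion has depth $O(L^{1/3})$. Since $\ln(1/\delta'')\le2\ln(1/\delta)+O(L)$, every value of $\ell$ in Lemma 3 is at most $\bar\ell=\exp(O(L^{1/3}))$.

A call makes $O(r\bar\ell^2)$ recursive calls, so there are at most $r^jZ^{o(1)}$ calls at depth $j$. For $j\ge1$, each has at most $(1+C\beta/r^j)\sqrt k\,Z^{o(1)}$ rows. Its own work, including the merging of its children's columns, is $kZ^{o(1)}$ per row.

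A call at depth $j$ exists only if its parent was not a base case. This implies $r^j\le C\beta Z^{o(1)}$. Each depth $j\ge1$ therefore costs $C\beta k^{3/2}Z^{o(1)}$, and the root costs $(nk+N)Z^{o(1)}$. A union bound covers all $Z^{O(1)}$ calls. □

### 3.4. Weak-to-strong learning

Figure 1 gives the booster. Let $K$ be a large constant times $L^2$, and set
$$\zeta=\frac1{40K^2},\qquad\beta=\frac4\rho,\qquad C=\frac{2\ln N}\zeta,\qquad T=\Big\lceil\frac{4L}{\zeta^2}\Big\rceil.$$
The function $\operatorname{clip}$ truncates to $[-1,1]$. The normalizer $\nu$ plays a role similar to outlier removal in Blum et al. (1998).

> 1. **for** $t\leftarrow1$ **to** $T$
> 2. &emsp;$w_i\propto\exp\big(-\zeta y_i\sum_{t'<t}h^{(t')}(x_i)\big)$ with $\sum_iw_i=1$; &ensp;$\nu(\cdot)\leftarrow1$
> 3. &emsp;**repeat**
> 4. &emsp;&emsp;$z\leftarrow$ solve (2) with $a_i=y_i\psi(x_i)/\nu(x_i)$, $b_i=0$, $c_i=Cw_i$, $\xi=-\beta\sum_ic_ia_i$
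> 5. &emsp;&emsp;$g\leftarrow\beta\,\psi\cdot z$; &ensp;$h^{(t)}\leftarrow\operatorname{clip}(g/(4\nu))$; &ensp;$\nu\leftarrow\nu+|g|$
> 6. &emsp;**until** $\sum_iw_iy_ih^{(t)}(x_i)\ge\zeta$
> 7. **return** $F=\frac1T\sum_th^{(t)}$

*Figure 1.* The booster. Line 4 uses Proposition 4 with accuracy $Z^{-c}$ for a large constant $c$. The prediction is the sign of $F$.

**Theorem 1.** *Suppose that the sample has margin $\gamma$, and that $\gamma$ is given. With high probability, the algorithm stops in time $(nd+d^{3/2}/\gamma)Z^{o(1)}$ with $y_iF(x_i)\ge\zeta/4$ for every $i$. In particular, its training error is zero.*

*Proof.* We first show that the inner loop ends within $K$ repetitions. Write $\mathbb E$ for the average under $w$. In one repetition, put
$$\omega_i=1/\nu(x_i),\qquad G_i=\beta a_i\cdot z,\qquad G_i^*=\beta a_i\cdot z^*.$$
By (1), $G_i^*\ge4\omega_i$.

Take any $z'\in\mathcal S$, with corresponding values $G'$. At the exact minimizer, the optimality condition reads
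$$C\,\mathbb E[(1-H'(G))(G'-G)]=(z'-z)\cdot\ln z\le\ln N.$$
Solving to distance $\delta$ changes the expectation by $O(\beta^2\delta)$. So the computed solution satisfies $\mathbb E[(1-H'(G))(G'-G)]\le\zeta$.

First take $z'$ uniform, which gives $G'=0$. Then take $z'=z^*$ and use $(1-H'(u))u\le1/2$ for all $u$. We obtain
$$\mathbb E[GH'(G)]\le\mathbb EG+\zeta,\qquad\mathbb E[H'(G)G^*]\ge\mathbb EG^*-1.\tag{9}$$

Since $\operatorname{asinh}4>2$, we have $|u-4\operatorname{clip}(u/4)|\le uH'(u)/2$. The first inequality in (9) therefore gives
$$4\,\mathbb E\operatorname{clip}(G/4)\ge\tfrac12\mathbb E[GH'(G)]-\zeta.$$
If the test in Line 6 fails, it follows that $\mathbb E[GH'(G)]\le10\zeta$.

Line 5 multiplies $\omega_i$ and $G_i^*$ by $1-\pi_i$, where $\pi_i=|G_i|/(1+|G_i|)$. Since $\pi_i^2\le G_iH'(G_i)$, a failed repetition lowers $\mathbb E\omega$ by at most $\sqrt{10\zeta}=1/(2K)$. Through the first $K$ failures we thus have $\mathbb E\omega\ge1/2$, and so $V:=\mathbb EG^*\ge2$.

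On the other hand, $|G_i|\le\beta$ gives $H'(G_i)\le O(L)\pi_i$. The second inequality in (9) yields
$$\mathbb E[\pi G^*]\ge\frac{V-1}{O(L)}\ge\frac V{O(L)}.$$
Each failure therefore multiplies $V$ by at most $1-\Omega(1/L)$. Initially $V\le\beta$, so $K$ failures would force $V<2$, a contradiction.

For the outer loop, Hoeffding's lemma and Line 6 give $\mathbb E\exp(-\zeta yh^{(t)})\le e^{-\zeta^2/2}$. Multiplying over $t$,
$$\sum_i\exp(-\zeta Ty_iF(x_i))\le ne^{-T\zeta^2/2}.$$
This implies $y_iF(x_i)\ge\zeta/4$.

There are at most $TK=L^{O(1)}$ calls to Proposition 4. Each has $k=O(dL)$, $N=O(nd)$ and $C\beta=L^{O(1)}/\gamma$, which gives the time bound. □

**Theorem 2.** *Suppose that the distribution has margin $\gamma$, and that $\gamma$ is given. On $n=\frac{\sqrt d}{\gamma\varepsilon}\operatorname{polylog}\frac d{\gamma\varepsilon}$ independent examples, with probability at least $0.9$, the algorithm reaches test error at most $\varepsilon$ in time*
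$$\Big(\frac{d^{3/2}}{\gamma\varepsilon}\Big)^{1+o(1)}.$$

*Proof.* We use the following margin bound (Cristianini & Shawe-Taylor, 2000, Theorem 4.9). Suppose that a fixed function class has, on every $2n$ points, a sup-norm cover of radius $\zeta/8$ and size $\mathcal N$. Then, with probability $0.95$, every member with margin $\zeta/4$ on $n$ independent examples has error $O((1+\ln\mathcal N)/n)$.

After padding with zero functions, $F$ is a fixed function of $TK$ stump ensembles, each of norm at most $\beta$. For $\nu\ge1$, the map $\operatorname{clip}(g/(4\nu))$ is 1-Lipschitz in each argument. Changing every ensemble by at most $\theta=\zeta/(16K)$ thus changes $F$ by at most $\zeta/16$.

On any $2n$ points, build the dictionary of Section 2.1. Each ensemble equals $\psi\cdot u$ there, with $\|u\|_1=O(\beta L)$. Apply Lemma 1 with $B=1$, rows $\theta\psi(x)/\sqrt k$ and $v=u\sqrt k/\theta$. Multiplying the $TK$ covers gives $\ln\mathcal N\le\sqrt d\,L^{O(1)}/\gamma$. The stated $n$ therefore suffices, and Theorem 1 gives the time. □

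**Remark 1.** Each ensemble is a sum of $d$ univariate step functions. Hence $F$ can be evaluated in time $dL^{O(1)}$ by binary search.

**Remark 2.** The proof of Theorem 1 works for any explicit dictionary that is closed under negation, has $k$-sparse rows in $[-1,1]^N$, and satisfies (1). For fixed $m$, suppose that depth-$m$ trees with $\pm1$ leaves, or products of $m$ stumps, satisfy the weak learning assumption with edge $\gamma$. Products of up to $m$ dyadic intervals give $k=O(dL)^m$ and $\rho=\gamma/O(L)^m$. The time to zero training error is then $(nd^m+d^{3m/2}/\gamma)Z^{o(1)}$.

**Remark 3.** The weak learning assumption of AdaBoost.MH implies ours for each label, by concentrating the weights on that label. One run per label therefore gives zero Hamming loss.

## 4. A matching lower bound

We now charge only for reading features, as in Cesa-Bianchi et al. (2011). A learner may draw any finite number of examples and see their labels for free. It may read features adaptively, revisit examples, and output any classifier.

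The proof combines a Hadamard shattering construction with many copies of the problem of detecting rare biased coins (Jamieson et al., 2016).

**Theorem 3.** *Let $d\ge128$ and $\gamma,\varepsilon\le1/320$. Suppose that a learner reaches error at most $\varepsilon$, with probability at least $0.9$, on every distribution with margin $\gamma$. In the worst case, the number of feature values it reads is*
$$\Omega\Big(\frac{\min(d,\gamma^{-2})^{3/2}}{\gamma\varepsilon}\Big).$$

*Proof.* Let $t\ge8$ be the largest power of two with $2t^2\le d$ and $4t\gamma\le1$. Put $J=\lfloor1/(4t\gamma)\rfloor$ and $p=20\varepsilon\le1/16$. There are $D=Jt^2=\Omega(t/\gamma)$ *cells* $(b,i)$, with $1\le b\le J$ and $1\le i\le t^2$. Each cell has a hidden state $\sigma_{b,i}\in\{-1,0,1\}$.

*The distribution.* An example has a uniform cell and an independent uniform label $y$. If $y$ equals the state of the cell, the example is *hard* with probability $p$. All other examples are *easy*.

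Let $U$ be a Hadamard matrix of order $t^2$. There are $t^2$ *address* features, and the $j$th equals $2b+(1+U_{ij})/2$ in cell $(b,i)$. There are also $t^2$ *gate* features in $\{\pm1\}$. They are uniform subject to summing to $yt$ on easy examples and to $0$ on hard ones. Any remaining features are constant.

Consider the function of address $j$ that is $-1$ on $[2b,2b+1)$, $+1$ on $[2b+1,2b+2)$, and zero elsewhere. It is an ensemble of norm 2. It equals $U_{ij}$ in cell $(b,i)$ and vanishes in cells with a different $b$.

For each $b$, combine these functions with coefficients $U^\top\sigma_b/t^2$, whose $\ell_1$ norm is at most $t$. Summing over $b$ gives an ensemble of norm at most $2Jt$ that equals the state in every cell. Add $2/t$ times the sum of the gates. The result $g$ has $yg(x)\ge1$ and norm at most $2Jt+2t\le1/\gamma$. So the distribution has margin $\gamma$.

*Information about one cell.* Give the learner all addresses for free. Fix a cell and the states of the other cells. Let $P_0,P_+,P_-$ be the laws of the transcript under its three states. Let $W_0$ be the expected number of gate reads in this cell under $P_0$.

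For each example in the cell, let $\lambda$ be the likelihood ratio, hard against easy, of the gates read so far. Once $\lambda\ge2$ or $t^2/4$ gates have been read, add the example's type and all its gates to the transcript, and freeze $\lambda$. We say that the example is *revealed*.

Suppose that $m<t^2/4$ gates of an unrevealed example have been read. Each value of the next gate has probability at least $1/8$ under either type. The probabilities under the two types differ by $t/(2(t^2-m))\le2/(3t)$. Under $P_0$, a read therefore multiplies $\lambda$ by a factor of mean one that lies within $6/t$ of one.

Consequently $\lambda\le4$, and each read raises the expectation of $\sum(\lambda-1)^2$, summed over examples, by $O(t^{-2})$. A revealed example either contributes at least 1 to this sum or has used $t^2/4$ reads. The expected number of revealed examples is thus $O(W_0/t^2)$.

Under $P_\pm$, an example's conditional probability of being hard is at most $4p/(1-p)\le5p$ until its type is disclosed. In the chain rule for $\mathrm{KL}(P_0\|P_\pm)$, a read contributes $O(p^2/t^2)$ and a reveal contributes $O(p)$. Hence
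$$\mathrm{KL}(P_0\|P_\pm)=O(pW_0/t^2).$$

*Averaging over cells.* Draw the states independently and uniformly, and suppose that the learner makes at most $W$ reads. The expectations of $W_0$, summed over cells, are at most $3W$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_+$ and $P_-$ is $O(\sqrt{pW/(t^2D)})$. This is at most $0.1$ if $W\le ct^2D/p$ for a small constant $c$.

The features of a hard example have the same law in states $+1$ and $-1$, while its label is reversed. The expected error contributed by hard examples is therefore at least $\frac p2\cdot\frac13\cdot0.9=0.15p$. This contribution never exceeds $p/2$, so it exceeds $\varepsilon=0.05p$ with probability at least $0.2$. This contradicts the learner's guarantee.

Thus $W=\Omega(t^2D/p)=\Omega(t^3/(\gamma\varepsilon))$, and $t=\Theta(\min(\sqrt d,1/\gamma))$. □

## 5. Discussion and Conclusions

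For $128\le d\le\gamma^{-2}$ and $\gamma,\varepsilon\le1/320$, the worst-case time needed to reach test error $\varepsilon$ from stumps with margin $\gamma$ is $d^{3/2}/(\gamma\varepsilon)$, up to a subpolynomial factor. This is the regime in which AdaBoost's iteration bound exceeds the number of features. The lower bound covers bandit selection, filtering, and their combinations. The upper bound is attained by reading every feature of a small sample and sampling examples recursively.

The algorithm has large logarithmic overheads and is analyzed in exact arithmetic, so we make no claim about its practical speed. Two questions remain open. One is whether $Z^{o(1)}$ can be replaced by a polylogarithmic factor. The other is whether the same time suffices when the output must be a single weighted vote of stumps.
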